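# Tight Approximation Thresholds for Placing Dense Container Clusters in Metric Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Placing a container cluster at minimum cost is a quadratic assignment problem. We study it when communication prices form a metric and traffic is δ-dense: each of the n containers exchanges at least δn times the largest pairwise volume. For every fixed δ and ε, we obtain ratio 3+ε in expected polynomial time. Resource bounds hold exactly for uniform demands, and within a factor K+1 for K resource types in general. For identical containers the ratio improves to 61/24+ε, and to 5/2+ε if all containers also have the same total traffic. Under the randomized Exponential Time Hypothesis, 3 and 5/2 are optimal: no smaller constant is achievable for all fixed densities, even with constant-factor extra capacity. Under that hypothesis, minimum metric quadratic assignment on dense regular graphs therefore has approximation threshold exactly 5/2.**

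***Index Terms*—Container clusters, quadratic assignment, exhaustive sampling, hardness of approximation.**

## I. Introduction

Distributed training and data analytics run on clusters of containers that exchange data continually. A provider that spreads such a cluster over several zones pays for hosting each container and for carrying traffic between zones. Choosing the cheapest placement is a capacitated quadratic assignment problem (QAP).

Zhou, Li and Wu [1] build an online admission scheme around this one-shot problem, and their competitive ratio scales with its approximation ratio. For one resource type, they combine exhaustive sampling with Shmoys–Tardos (ST) rounding. Their ratio is $1+(1+\epsilon)cn$, where $n$ is the number of containers and $c$ is the spread of the hosting costs. The method enumerates $S^{O(\log n/\epsilon^2)}$ placements of a sample on $S$ zones and may double the resource bounds. Several resource types are left to a heuristic.

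This work asks for the best ratio achievable in polynomial time. Some restrictions are needed. Without the triangle inequality, even complete uniform traffic encodes the clique problem and admits no finite ratio unless P = NP. With metric prices, arbitrary traffic and exact capacities, no constant ratio is possible either [2]. We therefore consider metric prices and dense traffic, the regime for which exhaustive sampling was designed. Our contributions are as follows.

**First**, we give a $(3+\epsilon)$-approximation for every fixed density. It allows arbitrary hosting costs and $K$ resource types, and exceeds resource bounds by a factor of at most $K+1$. It charges each flow as if it passed through one of constantly many hub containers, which makes the objective linear. The ratio does not depend on the cluster size or the spread of prices.

**Second**, we go below 3 for identical containers, with exact resource bounds. The ratio is $5/2+\epsilon$ for dense regular traffic and $61/24+\epsilon\approx2.542$ for all dense traffic. The idea is to aim at a perturbed optimum, in which half of the containers take the position of a neighbor. A flow with exactly one displaced end follows a two-step walk, whose midpoint can be replaced by a hub. Other flows need three steps, so the average is 5/2.

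**Third**, we prove that 3 and 5/2 are optimal under the randomized Exponential Time Hypothesis (ETH). Every smaller ratio is hard at some constant density. This holds with $n$ unit zones, unweighted regular traffic and distances in $\{1,2,3\}$, even if capacities may be exceeded by any fixed factor.

TABLE I. RATIOS FOR DENSE TRAFFIC AND METRIC PRICES

| Setting | Algorithm | Hardness (randomized ETH) |
|---|---|---|
| General containers, overload at most $K+1$ | $3+\epsilon$ | $3-\epsilon$ |
| Identical containers, regular traffic | $5/2+\epsilon$ | $5/2-\epsilon$ |
| Identical containers | $61/24+\epsilon$ | $5/2-\epsilon$ |

Sec. II discusses earlier work and Sec. III defines the model. Sec. IV presents the algorithms, which Sec. V applies online. Sec. VI proves the lower bounds, and Sec. VII concludes.

## II. Related Work

Exhaustive sampling is due to Arora, Karger and Karpinski [3]. Arora, Frieze and Kaplan [4] use it to approximate QAP with bounded coefficients within an additive $\epsilon n^2$, in time $n^{O(\log n/\epsilon^2)}$. Dahan *et al.* [5] make the time polynomial for bounded VC dimension. These additive guarantees do not by themselves bound the ratio when distances span many scales.

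Constant ratios for minimum metric QAP are known for special traffic graphs [6]. Closest to our algorithms, Guttmann-Beck and Hassin [7] guess centers and solve a transportation problem. They obtain ratio 2 for a fixed number of disjoint cliques and ratio 3 for complete multipartite graphs with a fixed number of parts. When there are spare zones, Manurangsi's hardness for densest subgraph [8] implies a lower bound of $2-\epsilon$. We know of no earlier tight ratio for general dense traffic, and of no lower bound above 2.

Our algorithms borrow several tools. Routing through a nearby landmark with stretch 3 appears in Thorup and Zwick [9], and our hub set includes a density net of Chan, Dinitz and Gupta [10]. The passage from known to unknown edge lengths follows Räcke [11] and Carr and Vempala [12]. The displacement step and its matching lower bound are, to our knowledge, new.

Our reduction adapts birthday repetition, introduced by Aaronson, Impagliazzo and Moshkovitz [13] and recently refined by Golowich [14]. Encoding assignments as translations follows the graph isomorphism constructions of [15], [16]. Makarychev, Manokaran and Sviridenko [17] use random edges to force a QAP solution to respect an intended partition, as we do.

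## III. System Model

A cluster has a set $\mathcal V$ of $n$ containers, to be placed in zones $[S]$. Container $v$ needs $a_{vk}\ge0$ units of resource $k\in[K]$ and costs $P_{vs}\ge0$ to host in zone $s$. The cluster may use $B_{ks}$ units of resource $k$ in zone $s$. A unit of traffic between zones $s$ and $s'$ costs $d(s,s')$, where $d$ is a metric, with zero distances allowed.

Traffic is a symmetric matrix with zero diagonal, scaled so that $\Delta_{uv}\in[0,1]$. Let $E$ be the set of unordered pairs with positive traffic, and let $\deg(v)=\sum_u\Delta_{uv}$. We seek a placement $f:\mathcal V\to[S]$ to

$$\text{minimize}\quad \mathrm{cost}(f)=\sum_{v}P_{v,f(v)}+\sum_{uv\in E}\Delta_{uv}\,d(f(u),f(v))\tag{1}$$

$$\text{subject to}\quad \sum_{v:f(v)=s}a_{vk}\le B_{ks},\qquad\forall k,s.\tag{2}$$

We assume that (2) is feasible and write OPT for the optimum. A placement has *overload* $\Lambda$ if it satisfies (2) with $\Lambda B_{ks}$ in place of $B_{ks}$. It is still compared with OPT.

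Traffic is *δ-dense* if $\deg(v)\ge\delta n$ for all $v$, and *regular* if all degrees are equal. Demands are *uniform* if $a_{vk}$ does not depend on $v$. Containers are *identical* if neither $a_{vk}$ nor $P_{vs}$ depends on $v$. Identical containers may have different neighbors. The classical minimum metric QAP is the case of $n$ zones, unit demands, unit bounds and $P=0$.

## IV. Approximation Algorithm Design

Sec. IV-A reduces placement to a routing problem on the traffic graph, and Sec. IV-B constructs routings. Sec. IV-C derives the three ratios. Throughout, $0<\epsilon\le1/2$, and $O(\cdot)$ hides absolute constants.

### A. Hub Plans

A *plan* $(\sigma,W,h)$ consists of a permutation $\sigma$ of $\mathcal V$, a set $W\subseteq\mathcal V$ of *hubs*, and a map $h:E\to W$. Given edge lengths $\ell\in\mathbb R_{\ge0}^E$, let $\ell(u,v)$ be the shortest-path distance in $(\mathcal V,E)$ and let $L(\ell)=\sum_e\Delta_e\ell_e$. The *length* of the plan is

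$$\sum_{uv\in E}\Delta_{uv}\big[\ell(\sigma u,h(uv))+\ell(h(uv),\sigma v)\big].\tag{3}$$

An *α-planner* takes $\ell$ and returns, in expected polynomial time, a plan of length at most $\alpha L(\ell)$.

The lengths that matter are those induced by the unknown optimal placement. We handle this by computing a short list of plans that serves all lengths. A *routed plan* also fixes, for each $uv\in E$, a simple path from $\sigma u$ to $h(uv)$ and one from $h(uv)$ to $\sigma v$. Each of these paths carries $\Delta_{uv}$. Let $\mathrm{load}_e$ be the resulting total on edge $e$.

*Lemma 1:* Given an α-planner, one can compute in expected polynomial time a list of routed plans with the following property. For every $\ell\ge0$, some listed plan has $\sum_e\mathrm{load}_e\ell_e\le(\alpha+\epsilon)L(\ell)$.

*Proof:* Consider the linear system in $\ell$ consisting of $\ell\ge0$, $L(\ell)\le1$, and the constraint $\sum_e\mathrm{load}_e\ell_e\ge\alpha+\epsilon$ for every routed plan. Each constraint has polynomial bit length. If $\ell$ satisfies the first two conditions, then the planner's output, routed on shortest paths, gives a violated constraint. The system is thus infeasible, and we have a separation oracle for it.

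The ellipsoid method [18] stops after polynomially many calls. The constraints it has received, together with the first two conditions, are already infeasible. List the corresponding plans. The claim follows by scaling $\ell$ so that $L(\ell)=1$, and it is trivial for $\ell=0$. □

**Algorithm 1** Placement Algorithm $A_{place}$

1. Compute the list of Lemma 1.
2. For each listed plan $(\sigma,W,h)$ and each map $z:W\to[S]$:
   - Set $c_{vs}=P_{vs}+\sum_{u:uv\in E}\Delta_{uv}\,d\big(s,z(h(uv))\big)$.
   - Minimize $\sum_vc_{v,g(v)}$ subject to (2). Use minimum-cost flow for uniform demands, and ST rounding otherwise.
3. Return the placement found that minimizes (1).

*Lemma 2:* Suppose that the containers are identical, or that the planner always returns $\sigma=\mathrm{id}$. Then $A_{place}$ returns a placement of cost at most $(\alpha+\epsilon)\mathrm{OPT}$, where $\alpha\ge1$. Its overload is 1 for uniform demands and at most $K+1$ otherwise.

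*Proof:* By the triangle inequality, $\mathrm{cost}(g)\le\sum_vc_{v,g(v)}$ for every plan, every $z$ and every $g$.

Let $f$ be optimal and set $\ell_{uv}=d(f(u),f(v))$. Take the plan that Lemma 1 provides for $\ell$, and the guess $z=f|_W$. The placement $g=f\circ\sigma$ satisfies (2) and has the same hosting cost as $f$. Applying the triangle inequality along the routed paths gives

$$\sum_vc_{v,g(v)}\le\sum_vP_{v,f(v)}+\sum_e\mathrm{load}_e\ell_e\le(\alpha+\epsilon)\mathrm{OPT}.$$

For uniform demands, (2) only bounds the number of containers per zone, so minimum-cost flow solves the linear problem exactly.

Otherwise, give $v$ size $\max_ka_{vk}/B_{ks}$ in zone $s$, with $0/0=0$, and forbid pairs of size greater than 1. Every placement satisfying (2) has total size at most $K$ in each zone. Solve the assignment LP with this bound. ST rounding [19] makes the solution integral without increasing its cost, and exceeds each bound by at most the largest allowed size. Each zone then has total size at most $K+1$, which bounds the overload of every resource. □

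### B. Constructing a Plan

Fix $\ell$. Replacing $\ell_{uv}$ by $\ell(u,v)$ preserves distances and does not increase $L=L(\ell)$, so we assume that they are equal. Put

$$\theta=\epsilon\delta,\qquad t=\lceil\delta^{-2}\epsilon^{-5}\rceil.$$

If $n\le t$, the plan with $\sigma=\mathrm{id}$, $W=\mathcal V$ and $h(uv)\in\{u,v\}$ has length $L$. Assume from now on that $n>t$.

*1) Hubs:* Let $r_v$ be the least radius for which the closed ball around $v$ has at least $\theta n$ containers. Density makes $r_v$ finite. Containers at distance less than $r_v$ from $v$ account for at most $\theta n\le\epsilon\deg(v)$ of its traffic. Hence

$$R:=\sum_v\deg(v)\,r_v=\sum_{uv\in E}\Delta_{uv}(r_u+r_v)\le\frac{2L}{1-\epsilon}.\tag{4}$$

Scan the containers in nondecreasing order of $r_v$. Keep $v$ if its ball is disjoint from the balls of those already kept. At most $1/\theta$ containers are kept. Let $W$ consist of these and of $t$ independent uniform samples, so that $|W|\le2t$. Define

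$$\rho_v=\min_{w\in W}\ell(v,w),\qquad \ell_W(u,v)=\min_{w\in W}\big[\ell(u,w)+\ell(w,v)\big].$$

Using the hub nearest to either end gives

$$\ell_W(u,v)\le\ell(u,v)+2\min(\rho_u,\rho_v).\tag{5}$$

Call a triple $(u,v,b)$ *missed* if $\ell_W(u,b)>\ell(u,v)+\ell(v,b)$.

*Lemma 3:* We always have $\rho_v\le2r_v$, and $\mathbb E\rho_v\le(1+\epsilon)r_v$. For fixed $u$ and $b$, the expected number of missed triples $(u,v,b)$ is at most $n/t$.

*Proof:* The ball of $v$ meets the ball of a kept container $w$ with $r_w\le r_v$, so $\rho_v\le2r_v$. The samples all avoid the ball of $v$ with probability at most $e^{-\theta t}\le\epsilon$. This gives the second claim.

For the third, sort the containers $w$ by $\ell(u,w)+\ell(w,b)$. If $v$ has rank $j$, then $(u,v,b)$ is missed only if no sample has rank at most $j$. Finally, $\sum_{j=1}^n(1-j/n)^t\le n/t$. □

*2) Displacement:* A *move matrix* is a symmetric nonnegative matrix $x$, supported on $E$, such that

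$$x_{uv}\le\frac1{\theta n},\qquad p_v:=\sum_ux_{vu}\le\frac12.$$

We want $v$ to take the position of $u$ with probability about $x_{vu}$. Write $y_v=\sum_ux_{vu}\ell_{vu}$.

Put each $v$ in a set $M$ independently with probability $q_v=\max(p_v,\epsilon)$. For distinct $v,b\in M$, define

$$m_v=\sum_{w\in M}\frac{x_{vw}}{q_vq_w},\qquad X_{vb}=\frac{x_{vb}}{q_vq_b\max(1,m_v,m_b)}.$$

The matrix $X$ is symmetric with row sums at most 1. Fill its diagonal to make it doubly stochastic. Draw a permutation $\sigma$ of $M$ with marginals $X$ from a Birkhoff–von Neumann decomposition, and let $\sigma$ fix all other containers. This is done independently of $W$.

*Lemma 4:* For $b\ne v$, $\Pr[\sigma v=b]\le x_{vb}$. For $u\neq v$,

$$\Pr[\sigma u=u,\ \sigma v=v]\le(1-p_u)(1-p_v)+6\epsilon.$$

*Proof:* We have

$$\Pr[\sigma v=b]=x_{vb}\;\mathbb E\big[1/\max(1,m_v,m_b)\mid v,b\in M\big],$$

which gives the first claim.

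Each term of $m_v$ is at most $1/(\theta n\epsilon^2)\le\epsilon^2$. Condition on $v,b\in M$. The terms other than $w=b$ are independent, and their sum has mean at most 1 and variance at most $\epsilon^2$. Thus $\mathbb E(m_v-1)_+\le\epsilon^2+\epsilon\le2\epsilon$, and likewise for $m_b$. Since

$$1/\max(1,m_v,m_b)\ge1-(m_v-1)_+-(m_b-1)_+,$$

we obtain $\Pr[\sigma v=b]\ge(1-4\epsilon)x_{vb}$. Therefore

$$\Pr[v\in M,\ \sigma v=v]\le q_v-(1-4\epsilon)p_v\le3\epsilon.$$

The second claim follows because $\Pr[u,v\notin M]\le(1-p_u)(1-p_v)$. □

Complete the plan by letting $h(uv)$ attain $\ell_W(\sigma u,\sigma v)$.

*Lemma 5:* The expected length of this plan is at most

$$(1+O(\epsilon))L+\sum_{uv\in E}\Delta_{uv}\Gamma_{uv},$$

where $\Gamma_{uv}=y_u+y_v+2(1-p_u)(1-p_v)\min(r_u,r_v)$.

*Proof:* Let $\omega_{uv}=\ell(\sigma u,u)+\ell_{uv}+\ell(v,\sigma v)$. By Lemma 4, $\mathbb E\omega_{uv}\le y_u+\ell_{uv}+y_v$. It remains to bound the excess of $\ell_W(\sigma u,\sigma v)$ over $\omega_{uv}$.

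*Neither end moves.* By (5), the excess is at most $2\min(\rho_u,\rho_v)$. Since $\sigma$ and $W$ are independent, this case contributes at most

$$\big[(1-p_u)(1-p_v)+6\epsilon\big]\cdot2(1+\epsilon)\min(r_u,r_v)$$

in expectation. This is the last term of $\Gamma_{uv}$ plus $O(\epsilon)(r_u+r_v)$. Weighted by traffic, the errors sum to $O(\epsilon)R$.

*Some end moves.* Say $\sigma v=b\ne v$. Then $\ell_W(\sigma u,b)\le\ell(\sigma u,u)+\ell_W(u,b)$. There is no excess unless $(u,v,b)$ is missed, and in that case (5) bounds the excess by $2\rho_u\le4r_u$. We sum over ordered triples, using $\Delta_{uv}\Pr[\sigma v=b]\le1/(\theta n)$. By Lemma 3 and independence, the total is at most

$$\sum_u\sum_b\frac nt\cdot\frac{4r_u}{\theta n}=\frac{4n}{\theta t}\sum_ur_u\le\frac{4R}{\delta\theta t}\le4\epsilon R.$$

By (4), $R\le4L$, which completes the proof. □

### C. Theoretical Analysis

Suppose that for every $\ell$ we can compute a move matrix with $\sum\Delta_{uv}\Gamma_{uv}\le(\beta+O(\epsilon))L$, where $\beta\le2$. The length of a plan can be evaluated. By Markov's inequality, a trial is within a factor $1+\epsilon$ of the bound in Lemma 5 with probability $\Omega(\epsilon)$. Repeating until this happens gives a $(1+\beta+O(\epsilon))$-planner.

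We then apply Lemma 2 and rescale $\epsilon$. In all three theorems below, the cost guarantee holds with certainty. The expected running time is $S^{O(\delta^{-2}\epsilon^{-5})}$ times a polynomial in the input size, $1/\delta$ and $1/\epsilon$.

*Theorem 1:* For δ-dense traffic and metric prices, $A_{place}$ achieves ratio $3+\epsilon$. Its overload is 1 for uniform demands and at most $K+1$ in general.

*Proof:* Take $x=0$. Then $\sigma=\mathrm{id}$ and $\Gamma_{uv}\le r_u+r_v$. By (4), we may take $\beta=2$. □

*Theorem 2:* For identical containers, δ-dense regular traffic and metric prices, $A_{place}$ achieves ratio $5/2+\epsilon$ and satisfies (2) exactly.

*Proof:* Let $D\ge\delta n$ be the common degree and take $x=\Delta/(2D)$. This is a move matrix with $p_v=1/2$, and

$$\sum_{uv\in E}\Delta_{uv}(y_u+y_v)=\sum_vDy_v=L.$$

The last term of $\Gamma_{uv}$ is at most $(r_u+r_v)/4$, so it contributes at most $R/4$. By (4), we may take $\beta=3/2$. □

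With unequal degrees, moving to a random neighbor no longer preserves occupancy. We instead choose moves greedily by length, which is possible because the planner knows $\ell$.

*Theorem 3:* For identical containers, δ-dense traffic and metric prices, $A_{place}$ achieves ratio $61/24+\epsilon$ and satisfies (2) exactly.

*Proof:* Let $\psi(p)=(4-2p)/3$. Start from $x=0$ and process the edges in nondecreasing order of length. For edge $uv$, raise $x_{uv}=x_{vu}$ as long as $x_{uv}<\Delta_{uv}/(\theta n)$ and both ends $w\in\{u,v\}$ satisfy

$$p_w<1/2\quad\text{and}\quad\ell_{uv}<\psi(p_w)\,r_w.\tag{6}$$

The result is a move matrix. The last edge raised at $v$ is the longest one raised there, and its length is at most $\psi(p_v)r_v$ for the final value of $p_v$. Hence

$$y_v\le p_v\psi(p_v)\,r_v\le r_v/2.\tag{7}$$

Call $uv$ *exceptional* if $\ell_{uv}<\max(r_u,r_v)$ or $x_{uv}=\Delta_{uv}/(\theta n)$. Charge it to the end $v$ with the larger radius, so that $\Gamma_{uv}\le3r_v$. The traffic charged to $v$ is at most $\theta n$ for the first kind of edge and at most $\theta np_v$ for the second. Exceptional edges thus contribute $O(\epsilon)R$.

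For any other edge, (6) failed at some end, say $u$. Since $r_u\le\ell_{uv}$ and $\psi(1/2)=1$, either kind of failure gives $\psi(p_u)r_u\le\ell_{uv}$. This remains true as $p_u$ grows. Put $p=p_v$ and $s=1/\psi(p_u)\in[3/4,1]$. Then

$$p_u=2-\frac3{2s},\qquad 2(1-p_u)s=3-2s.$$

Using (7), $r_u\le s\ell_{uv}$ and $r_v\le\ell_{uv}$, we find that $\Gamma_{uv}$ is at most $\ell_{uv}$ times

$$
\begin{aligned}
p_u+p\psi(p)+(3-2s)(1-p)
&=5-\frac3{2s}-2s+p\Big(2s-\frac53\Big)-\frac23p^2\\
&\le5-\frac3{2s}-2s+\frac38\Big(2s-\frac53\Big)^2\\
&=\frac{37}{24}-\frac{3(1-s)^3}{2s}\ \le\ \frac{37}{24}.
\end{aligned}
$$

We may therefore take $\beta=37/24$. □

## V. Online Algorithm Design

Theorem 1 supplies the subroutine for price-based admission. The argument below is the standard one of Awerbuch, Azar and Plotkin [20]. Whereas [1] sends traffic over direct links, we let it follow paths in a connected undirected network. This makes prices metric.

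### A. Online Algorithm Framework

Request $i$ has a δ-dense cluster, a time interval and a value $b_i$. A *scheme* is a placement with overload at most $K+1$, together with a simple path for each communicating pair. The offline optimum uses only schemes satisfying the per-cluster bounds (2).

Let $J$ index the physical capacities, one for each zone resource or link in each time slot. A scheme uses a fraction $z_j$ of capacity $j$. We make bounded-value and small-demand assumptions of the kind used in [1]. For every scheme and every $z_j>0$,

$$1\le b_i/z_j\le U,\qquad z_j\le1/\lambda,\qquad\text{where }\lambda=\lceil\log_2(2|J|U+2)\rceil.$$

Under prices $\pi_j$, a scheme costs $\sum_j\pi_jz_j$. Minimizing this cost subject to (2) is an instance of (1), with $d$ the shortest-path price over the request's interval.

**Algorithm 2** Online Algorithm $A_{online}$

1. Initially set all $\pi_j=0$.
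2. On request $i$, run $A_{place}$ as in Theorem 1 and route on cheapest paths.
3. Accept if a scheme is found and its cost is at most $b_i$. In that case, increase each $\pi_j$ by $\lambda z_j(\pi_j+1/|J|)$.

### B. Theoretical Analysis

*Theorem 4:* Under these assumptions, $A_{online}$ respects all physical capacities and is $(1+2(3+\epsilon)\lambda)$-competitive.

*Proof:* Since $1+w\ge2^w$ on $[0,1]$, a capacity with utilization $Z_j$ has $\pi_j\ge(2^{\lambda Z_j}-1)/|J|$. A scheme that would overflow it sees $Z_j>1-1/\lambda$, and hence $\pi_j>U$. Its cost exceeds $Uz_j\ge b_i$, so it is rejected.

Each acceptance raises $\sum_j\pi_j$ by at most $\lambda(b_i+\max_jz_j)\le2\lambda b_i$. Now consider a request that the optimum serves and we reject. Its value is less than $3+\epsilon$ times the cost of the optimum's scheme at the final prices. The optimum respects capacities, so these costs sum to at most $\sum_j\pi_j$. The ratio follows. □

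## VI. Hardness of Approximation

The randomized ETH states that 3SAT on formulas of size $\nu$ has no bounded-error algorithm with running time $2^{o(\nu)}$. Apart from the model, notation in this section is independent of Secs. IV and V. We use two known results.

- **Gap coloring** ([21], followed by the linear-size reductions of [22]). There are constants $c_0>0$ and $D_0$, and a polynomial-time map from formulas of size $\nu$ to graphs with $\nu'$ vertices and maximum degree at most $D_0$, where $\nu\le\nu'\le\nu(\log\nu)^{O(1)}$. A satisfiable formula yields a 3-colorable graph. Otherwise, every 3-coloring has at least $c_0\nu'$ monochromatic edges.
- **Parallel repetition** [23]. For all $c_1,\gamma>0$ and all sufficiently large $r$, every two-prover game with three answers per prover and value at most $1-c_1$ has $r$-fold repeated value at most $\gamma$.

We build instances in which a satisfying assignment lets almost all traffic travel distance 1. Without one, almost no traffic can travel distance 1, and at most about half can travel distance 2.

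### A. A Local Constraint System

*Lemma 6:* Fix $\gamma>0$ and a sufficiently large $r$. From a formula one can compute integers $b\le k=\Theta(\sqrt{\nu'})$ with $k$ even, and the following data. Writing $A=(\mathbb Z_3^b)^r$, each pair $I,J\in[k]^r$ has a surjective linear map $\pi_{IJ}:A\to\mathbb Z_3^r$ and a set $Q_{IJ}=Q_{JI}=-Q_{IJ}\subseteq\mathbb Z_3^r$. For maps $c,c':[k]^r\to A$, consider the conditions

$$\pi_{IJ}(c_I)-\pi_{JI}(c'_J)\in Q_{IJ}.\tag{8}$$

i) If the formula is satisfiable, some $c=c'$ satisfies (8) for all $I,J$.

ii) Otherwise, every $c,c'$ satisfies (8) for at most a $\gamma$ fraction of the pairs, and the average of $|Q_{IJ}|/3^r$ is at most $\gamma$.

*Proof:* Replace each vertex of the gap coloring instance by a triangle of $\mathbb Z_3$-valued variables, and attach its original edges to the first corner. Triangle edges allow the difference set $\{0\}$, and original edges allow $\{1,2\}$.

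Given two assignments $a,a'$, an ordered edge $(u,v)$ is violated if $a_u-a'_v$ is not allowed. If none of the six ordered edges of a triangle is violated, then $a=a'$ on that triangle. So an original edge that is monochromatic under $a$ is either violated or touches a triangle with a violation. For an unsatisfiable formula, at least $c_0\nu'/D_0$ ordered edges are therefore violated.

Let $b=\lceil\sqrt{\nu'}\rceil$ and $D_1=D_0+2$. We divide the variables into blocks of size at most $b$, with no edge inside a block and at most one edge between any two blocks. This is a harmonious coloring, and the usual greedy rule finds one. When placing a variable, exclude:

- the full blocks, of which there are at most $3b$;
- the blocks containing a variable within distance two of it, at most $D_1^2$;
- the blocks already joined to the block of one of its neighbors, at most $bD_1^2$.

An even $k=O(b)$ exceeding the sum of these bounds suffices. Pad each block to size $b$ with unused variables.

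If an edge joins blocks $i$ and $j$, let $e(i,j)$ be the position of its end in block $i$, and let $Q_{ij}$ be its allowed set. Otherwise put $e(i,j)=1$ and $Q_{ij}=\mathbb Z_3$. Consider the game that draws $(i,j)$ uniformly from $[k]^2$ and asks the provers for the variables $(i,e(i,j))$ and $(j,e(j,i))$. It accepts if the difference of the answers lies in $Q_{ij}$. Since $k^2=O(\nu')$, an unsatisfiable formula gives value at most $1-c_1$ for an absolute constant $c_1>0$.

Let $Q_{IJ}=\prod_{h=1}^rQ_{I_hJ_h}$, and let $\pi_{IJ}$ read position $e(I_h,J_h)$ from the $h$-th component. A proper coloring gives i). In the repeated game, the first prover's question determines $I$ and the second's determines $J$. Any $c,c'$ thus defines a strategy that wins exactly when (8) holds. Parallel repetition gives the first claim of ii). Choosing $c,c'$ uniformly and independently gives the second. □

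### B. The Base Graph

Call two vertices of a graph *close* if they have a common neighbor. They may be equal. Call a map from a set of size $m$ to itself *light* if every point has at most $\ln m$ preimages.

We will twice use the following observation. Suppose the values $\chi(z)$ are independent and

$$\sum_z\Pr[\chi(z)=y]\le\Lambda\quad\text{for every }y.\tag{9}$$

For fixed $\Lambda$, the map $\chi$ is then light with probability $1-o(1)$. Indeed, the failure probability is at most $m\Lambda^j/j!$, where $j=\lfloor\ln m\rfloor+1$.

The next lemma shows that the displacement of Sec. IV is essentially the only way to create two-step walks.

*Lemma 7:* For all $\eta>0$ and $\Lambda\ge1$, there is a graph $F$ on some set $[m]$ with the following properties. Its degrees are positive and at least $1-\eta$ times the maximum degree. For every random map $\chi$ with independent values satisfying (9), the expected fraction of edges $zz'$ with $\chi(z),\chi(z')$ close is at most $1/2+\eta$.

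*Proof:* Draw $F$ from $G(m,p)$ with $p=m^{-2/3}$, and let $m\to\infty$. By Chernoff and union bounds, with probability $1-o(1)$ all degrees are $(1+o(1))m^{1/3}$ and every cut contains at most a $1/2+o(1)$ fraction of the edges. By the observation, it suffices to bound the fraction for every fixed light map $\chi$.

Call an edge $zz'$ *accidental* if $\chi(z),\chi(z')$ have a common neighbor after that edge is deleted. We claim that, with probability $1-o(1)$, no light map has $16m^{6/5}$ or more accidental edges.

Color the edges of $F$ red or blue by fair coins. Each accidental edge is red, with images having a common neighbor in the blue graph, with probability at least $1/8$. So if a map has $X$ accidental edges, then with probability at least $1/16$ at least $X/16$ of them have this property. It therefore suffices to show that, with probability $1-o(1)$, no light map has $m^{6/5}$ or more such red edges.

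Condition on the blue graph, whose degrees we may assume are at most $2m^{1/3}$. At most $4m^{5/3}$ ordered pairs have a common blue neighbor. For a fixed light map, they have at most $4m^{5/3}\ln^2m$ preimage pairs. These pairs are red independently, each with probability at most $p$. The number of red ones has mean at most $4m\ln^2m$, so it reaches $m^{6/5}$ with probability at most $2^{-m^{6/5}}$. A union bound over the $m^m$ maps proves the claim.

Now let $zz'$ be a non-accidental edge whose images have a common neighbor $y$. Up to symmetry, $\{\chi(z),y\}=\{z,z'\}$. The case $\chi(z)=z'$ accounts for at most $m$ edges. Otherwise $\chi(z)=z$ and $y=z'$. Then $\chi(z')\neq z'$, because $F$ has no loops. The edge thus crosses the cut between the fixed points of $\chi$ and the other vertices.

Since $F$ has $\Theta(m^{4/3})$ edges, all cases together account for at most a $1/2+o(1)$ fraction. □

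### C. The Reduction

Fix a graph $F$ on $[m]$ with no isolated vertices and maximum degree $D$. Apply Lemma 6 with $r\ge2$ and $3^r>D$.

A *cell* is a pair $x=(z,I)\in[m]\times[k]^r$, and $z$ is its *region*. There are $N=mk^r$ cells. Containers and zones are both indexed by pairs $(x,a)$ with $a\in A$, so $n=S=N|A|$. There is one resource, with unit demands and unit bounds.

Write $x\sim y$ if the regions of $x$ and $y$ are adjacent in $F$. Such a pair inherits $\pi_{xy}$ and $Q_{xy}$ from its second coordinates. For each such unordered pair, draw an independent uniform *mask* $\xi_{xy}\in\mathbb Z_3^r$, and put $\xi_{yx}=-\xi_{xy}$.

We define two undirected graphs through the quantity

$$\pi_{xy}(a)-\pi_{yx}(a')-\xi_{xy},\qquad x\sim y.\tag{10}$$

Containers $(x,a)$ and $(y,a')$ are adjacent in $G$ if (10) is zero. Zones $(x,a)$ and $(y,a')$ are adjacent in $H$ if (10) lies in $Q_{xy}$. The metric is $d=\min(3,\mathrm{dist}_H)$.

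A container in region $z$ has degree $\deg_F(z)\,3^{-r}n/m$ in $G$. Inside that region, add any regular graph of degree $(D-\deg_F(z))\,3^{-r}n/m$. One exists because $3^r>D$ and the region size $n/m$ is even. Put unit traffic on $G$ and on these *padding* edges. The traffic is regular and δ-dense, with $\delta=D/(m3^r)$.

### D. Theoretical Analysis

*Lemma 8:* If the formula is satisfiable, some bijective placement gives every edge of $G$ length 1.

*Proof:* Take $c$ from Lemma 6 i). For $x=(z,I)$, place container $(x,a)$ in zone $(x,a+c_I)$. This adds an element of $Q_{xy}$ to (10). □

For a placement $g$, draw a uniform edge of $F$ and independent uniform containers from its two regions. Let $\beta(g)$ be the probability that their zones lie in close regions.

*Lemma 9:* Fix $F$, $r$ and $\Lambda$, and suppose that the formula is unsatisfiable. With probability $1-o(1)$ over the masks as $\nu\to\infty$, every placement $g$ with overload $\Lambda$ gives the edges of $G$ average length at least

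$$3-\beta(g)-2(1+\Lambda^2)\gamma-o(1).$$

*Proof:* Define the *saving* of a pair of zones as

$$\mathbf 1[\text{their regions are close}]+2\cdot\mathbf 1[\text{they are adjacent in }H].$$

Distinct zones are at distance at least 3 minus their saving. At most $\Lambda n$ edges, an $o(1)$ fraction, have both ends in one zone. It therefore suffices to bound the average saving.

*a) A fixed snapshot.* A *snapshot* selects, for each cell $x$, a container $(x,a_x)$ and a zone $(\phi x,a'_x)$. There are at most $n^{2N}$ snapshots. Let $Y$ be the sum of the savings of the selected zones, over ordered pairs $x\sim y$ whose selected containers are adjacent in $G$.

Let $M=\Theta(N^2)$ be the number of ordered pairs $x\sim y$. Put $q(x,y)=|Q_{xy}|/3^r$ if $x\sim y$, and $q(x,y)=0$ otherwise. By Lemma 6 ii), $\sum_{x,y}q(x,y)\le\gamma M$.

For a fixed snapshot and $x\sim y$, the selected containers are adjacent with probability $3^{-r}$. For the event that the selected zones are adjacent as well, there are three cases.

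- If $\{\phi x,\phi y\}\ne\{x,y\}$, the two adjacencies do not share a mask. Both hold with probability $3^{-r}q(\phi x,\phi y)$.
- If $\phi x=x$ and $\phi y=y$, both can hold only if the shifts $c_x=a'_x-a_x$ and $c_y=a'_y-a_y$ satisfy (8). By Lemma 6 ii), applied to each ordered edge of $F$, at most $\gamma M$ pairs do so.
- At most $N$ ordered pairs have $\phi x=y$ and $\phi y=x$.

The expectation of $Y$ over the masks is thus at most

$$\bar Y=3^{-r}\sum_{x\sim y}\Big(\mathbf 1[\phi x,\phi y\text{ have close regions}]+2q(\phi x,\phi y)\Big)+2\cdot3^{-r}\gamma M+2N.$$

*b) All light snapshots.* If $\phi$ is light, changing one mask changes $Y$ by $O(\ln^2N)$. There are at most $N^2$ masks, so McDiarmid's inequality gives

$$\Pr\big[Y>\bar Y+N^2/\ln N\big]\le\exp\big(-\Omega(N^2/\ln^6N)\big).$$

Since $r\ge2$, we have $\ln n=O(k)=O(\sqrt N)$. The number of snapshots is therefore $\exp(O(N^{3/2}))$. With probability $1-o(1)$, every snapshot with light $\phi$ has $Y\le\bar Y+o(N^2)$. Fix masks with this property.

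*c) An arbitrary placement.* Given $g$, draw the $a_x$ independently and uniformly, and select the zones $g(x,a_x)$. Each cell of zones receives at most $\Lambda|A|$ containers. So $\phi$ has independent values and satisfies (9), and it is light with probability $1-o(1)$. Independence also gives

$$\mathbb E\sum_{x\sim y}q(\phi x,\phi y)\le\Lambda^2\sum_{x',y'}q(x',y')\le\Lambda^2\gamma M.$$

Since $Y\le3N^2$ always,

$$\mathbb EY\le\mathbb E\bar Y+o(N^2)\le3^{-r}M\big(\beta(g)+2(1+\Lambda^2)\gamma\big)+o(N^2).$$

The graph $G$ has $3^{-r}M|A|^2$ ordered edges, and each is selected with probability $|A|^{-2}$. Hence $\mathbb EY/(3^{-r}M)$ is exactly the average saving. □

*Theorem 5:* Assume the randomized ETH. For every $\epsilon>0$ and $\Lambda\ge1$, there is $\delta>0$ such that, for every constant $c\in(0,1)$, no bounded-error algorithm with running time $n^{O(\log^{1-c}n)}$ and overload $\Lambda$ achieves either of the following on δ-dense traffic:

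i) ratio $5/2-\epsilon$ for identical containers with $P=0$;

ii) ratio $3-\epsilon$ with container-dependent hosting costs.

Both statements hold for $n$ unit zones, unit demands, regular 0/1 traffic and distances in $\{1,2,3\}$.

*Proof:* Choose $\eta$ small in terms of $\epsilon$, and put $\gamma=\eta/(2+2\Lambda^2)$.

For i), take $F$ from Lemma 7. Padding makes up at most an $\eta$ fraction of $E$. If the formula is satisfiable, Lemma 8 gives $\mathrm{OPT}\le(1+2\eta)|E|$.

Suppose it is unsatisfiable, and let $g$ have overload $\Lambda$. Independently for each region $z$, let $\chi(z)$ be the region to which $g$ sends a uniform container of $z$. This map satisfies (9), so Lemma 7 gives $\beta(g)\le1/2+\eta$. By Lemma 9, with probability $1-o(1)$ every such $g$ costs at least

$$(1-\eta)(5/2-3\eta)|E|>(5/2-\epsilon)(1+2\eta)|E|.$$

For ii), let $F$ be a single edge, so that there is no padding. Hosting costs zero in a container's own region and $3n^2$ in the other. A satisfiable formula gives $\mathrm{OPT}\le|E|$. A placement that moves any container out of its region costs more than $3|E|$. Any other placement has $\beta(g)=0$, because the two regions have no common neighbor. For an unsatisfiable formula, Lemma 9 bounds its cost below by $(3-2\eta)|E|$.

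In both cases, the cost of the returned placement decides satisfiability with bounded error. The density depends only on $\epsilon$ and $\Lambda$, and we take the smaller of the two values. Finally, $\log n=O(\sqrt{\nu'})$. The reduction and the algorithm together take time $2^{O(\nu'^{\,1-c/2})}=2^{o(\nu)}$, contradicting the hypothesis. □

The hosting costs in ii) can be replaced by two resource types, each needed and offered in only one region. The time bound in i) is nearly the best possible for these instances. Their optimum is $\Omega(n^2)$ and their distances are bounded, so [4] approximates them within any fixed factor above 1 in time $n^{O(\log n)}$.

## VII. Conclusion

For dense clusters and metric prices, the polynomial-time approximation threshold under the randomized ETH is 3 in general, allowing overload $K+1$. It is 5/2 for identical containers with regular traffic. Both ratios are reached by guessing the zones of constantly many hubs and solving a linear assignment problem.

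Two questions remain. For identical containers with irregular traffic, we place the threshold between $5/2$ and $61/24$ but do not determine it. Our lower bounds also let the density shrink with $\epsilon$, so the best ratio at a prescribed density is open.
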